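# A Short Proof of the Oracle Property of Sparse Hilbert–Schmidt Independence Criterion Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Hilbert–Schmidt Independence Criterion (SpHSIC) regression selects features by fitting the Gram matrix of the output with a sparse combination of the Gram matrices of the inputs. Its main guarantee, due to Poignard and Yamada (2020), is the oracle property under the Bridge, MCP and SCAD penalties. In this paper, we give a short, self-contained proof that treats the three penalties together, over the full range of regularization rates. We write the first-order equation on the selected features and square it. The resulting inequality gives both $\sqrt n$-consistency and support recovery, and the same equation then gives asymptotic normality. The proof applies to every consistent local minimizer, including every global minimizer. We also show by an example that the printed formula for the limiting covariance needs a correction.

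## 1 Introduction

Feature selection asks which of many inputs are needed to explain an output. When the relationship is nonlinear, relevance can be measured by the Hilbert–Schmidt independence criterion (HSIC) (Gretton *et al.*, 2005; Song *et al.*, 2012). The HSIC Lasso (Yamada *et al.*, 2014) turns this measure into a penalized least squares problem. Poignard and Yamada (2020), hereafter PY, extended it to non-convex penalties. Their main result, Theorem 4.6, is the oracle property: the estimator finds the true support with probability tending to one, and its nonzero part is asymptotically normal.

The standard route to such a result is that of Fan and Li (2001), which has three stages. A $\sqrt n$-consistent local minimizer is first located by bounding the criterion on a shrinking sphere. Sparsity is then obtained by controlling the signs of the partial derivatives over a shrinking neighborhood. Finally, the score equation is expanded. PY use the same order: a rate theorem, a sign argument and a limit law. Naylor *et al.* (2025) also pass from a consistent estimator to its sparsity, for SCAD and MCP in growing dimension.

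A second route verifies the optimality conditions at the unpenalized fit on the true support (Kim *et al.*, 2008; Fan *et al.*, 2014). It requires a penalty that is flat away from the origin, which excludes the Bridge, and other minimizers need a further argument. The Bridge has been analyzed separately in linear models (Knight and Fu, 2000; Huang *et al.*, 2008).

In this paper, we replace the rate argument and the sparsity argument by one inequality, Eq. (10). This is the first contribution. The proof constructs no candidate solution, needs no estimate on a shrinking neighborhood, and never uses an optimality condition at a zero coordinate. The second contribution is a common treatment of the penalties: their different lower bounds on the regularization rate all say that the fixed point of the penalty derivative dominates $n^{-1/2}$. The third contribution is the correction of the limiting covariance.

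The ingredients have precedents. Loh and Wainwright (2015) bound the error of stationary points directly from the first-order condition. Their assumptions exclude the Bridge, and their bound has the order of the penalty level, which here exceeds $n^{-1/2}$. For least squares with a bounded penalty, Yüzbaşı (2026) localizes all global minimizers, eliminates the active block and then uses the slope of the penalty near zero. Chen *et al.* (2010) derive lower bounds on nonzero Bridge coefficients from optimality conditions. Our fixed point is a variant of the threshold $\inf_{t>0}\{t+p'(t)\}$ of Antoniadis and Fan (2001). Expanding a square and dropping a nonnegative cross term is a device from monotone operator theory (Minty, 1962). The probabilistic step is the projection of Hoeffding (1948), which we reprove, and the final expansion is that of Fan and Li (2001). What we add is the way these ideas are combined on the estimated support.

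## 2 Preliminaries

### 2.1 Problem formulation

We observe i.i.d. pairs $Z_i=(Y_i,X_i)$, $1\le i\le n$, where $X_i=(X_i^{(1)},\dots,X_i^{(d)})$ and $d$ is fixed. Given measurable kernels $\phi$ and $\psi$, let
$$L_{ij}=\phi(Y_i,Y_j),\qquad K^{(k)}_{ij}=\psi(X_i^{(k)},X_j^{(k)}).$$
The norm $\|\cdot\|$ is Euclidean. Index sets used as subscripts denote subvectors and submatrices.

### 2.2 Hilbert–Schmidt independence criterion

For symmetric $4\times4$ arrays $P$ and $Q$, define
$$B(P,Q)=\frac1{24}\sum_{(i,j,s,t)}P_{ij}\,(Q_{ij}+Q_{st}-2Q_{is}),$$
where the sum runs over the permutations of $(1,2,3,4)$. The form $B$ is bilinear, and relabeling the indices shows that it is symmetric. Applied to the Gram matrices of four observations, it has mean
$$\mathbb E\,B(L,K^{(k)})=\mathbb E\big[L_{12}(K^{(k)}_{12}+K^{(k)}_{34}-2K^{(k)}_{13})\big]=\mathrm{HSIC}(Y,X^{(k)}).$$

## 3 SpHSIC Regression

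Let $R(\theta)=L-\sum_k\theta_kK^{(k)}$ and $\ell(Z_1,\dots,Z_4;\theta)=B(R(\theta),R(\theta))$. This is the kernel in Eq. (4) of PY, where we read $\theta_lK^k$ as $\theta_lK^l$. The additional terms displayed there cancel in the sum over permutations. The empirical and population losses are
$$\mathbb L_n(\theta)=\binom n4^{-1}\sum_{I\subset\{1,\dots,n\},\,|I|=4}\ell(Z_I;\theta),\qquad \mathbb L(\theta)=\mathbb E\,\mathbb L_n(\theta).$$
The SpHSIC criterion on a parameter set $\Omega\subset\mathbb R^d$ is
$$\mathbb L_n(\theta)+\sum_{k=1}^dp_n(\theta_k).\tag{1}$$

The penalty $p_n(t)$, written $\varphi(\lambda_n/n,|t|)$ by PY, is even and continuous, with $p_n(0)=0$. It is specified by its derivative in the table below, where $\mu_n=\lambda_n/n$. The table also gives the solution $\tau_n>0$ of $p_n'(\tau_n)=\tau_n$ and the rates assumed in Theorem 4.6 of PY.

| Penalty | $p_n'(t)$ for $t>0$ | $\tau_n$ | Rates |
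|---|---|---|---|
| Bridge, $0<q<1$ | $q\mu_nt^{q-1}$ | $(q\mu_n)^{1/(2-q)}$ | $\lambda_n/n^{q/2}\to\infty$, $\lambda_n=O(\sqrt n)$ |
| MCP, $b>0$ | $(\mu_n-t/b)_+$ | $b\mu_n/(1+b)$ | $\lambda_n/\sqrt n\to\infty$, $\lambda_n=o(n)$ |
| SCAD, $b>2$ | $\min\{\mu_n,\frac{(b\mu_n-t)_+}{b-1}\}$ | $\mu_n$ | $\lambda_n/\sqrt n\to\infty$, $\lambda_n=o(n)$ |

## 4 Theoretical Analysis

We work under the following assumptions. All proofs are in the Appendix.

**Assumption 1.** *The kernels $\phi$ and $\psi$ are bounded and symmetric.*

**Assumption 2.** *The set $\Omega$ is compact, and $\mathbb L$ attains its minimum over $\Omega$ at an interior point $\theta_0$.*

**Assumption 3.** *The matrix $\mathbb H=\nabla^2\mathbb L(\theta_0)$ is positive definite.*

**Remark.** These are hypotheses of PY, who leave interiority implicit. Some such condition is necessary, since the limit law fails for $\Omega=\{\theta_0\}$. Appendix D covers the nonnegativity constraint, which puts a sparse $\theta_0$ on the boundary. The other hypotheses of PY, including dependence between $X$ and $Y$ and nonsingularity of the score covariance, are not needed.

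### 4.1 Parameter-dependent U-statistics

The loss is a quadratic polynomial in $\theta$. With $g_n=\nabla\mathbb L_n(\theta_0)$ and $\mathbb H_n=\nabla^2\mathbb L_n(\theta_0)$, we therefore have exactly
$$\mathbb L_n(\theta_0+u)=\mathbb L_n(\theta_0)+g_n^\top u+\tfrac12u^\top\mathbb H_nu.\tag{2}$$
Define
$$\tilde\ell(z)=\mathbb E\,\nabla_\theta\ell(z,Z_2,Z_3,Z_4;\theta_0),\qquad \Sigma=16\,\mathrm{Cov}\big(\tilde\ell(Z_1)\big).$$

**Proposition 4.1.** *Under Assumptions 1–2,*
$$\sqrt n\,g_n\xrightarrow{d}\mathcal N(0,\Sigma),\qquad \mathbb H_n\xrightarrow{\mathbb P}\mathbb H.\tag{3}$$

**Remark.** The matrix $\Sigma$ may be singular. Eqs. (2) and (3) are the only facts about the empirical loss that the main proof uses.

### 4.2 Asymptotic properties

We first collect what is needed from the table.

**Lemma 4.2.** *For each penalty, under its rates, $p_n\ge0$, $p_n\to0$ pointwise, and $\sqrt n\,\tau_n\to\infty$. For all $t\neq0$,*
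$$t\,p_n'(t)\ge0,\qquad t^2+p_n'(t)^2\ge\tau_n^2.\tag{4}$$
*For fixed $\delta>0$ and large $n$, $p_n$ is twice differentiable on $\{|t|\ge\delta\}$, and*
$$\eta_n:=\sup_{|t|\ge\delta}\big(|p_n'(t)|+|p_n''(t)|\big)=O(n^{-1/2}).\tag{5}$$

Let $\mathcal A=\{k:\theta_{0,k}\ne0\}$, and let $\hat{\mathcal A}$ be the support of an estimator $\hat\theta$. As in PY, set
$$\mathbf b_n=\big(p_n'(\theta_{0,k})\big)_{k\in\mathcal A},\qquad \mathbf S_n=\mathrm{diag}\big(p_n''(\theta_{0,k})\big)_{k\in\mathcal A}.$$

**Theorem 4.3.** *Suppose that Assumptions 1–3 hold and that the penalty is the Bridge, MCP or SCAD, with the rates in the table.*

*(i) Every sequence of global minimizers of (1) converges in probability to $\theta_0$.*

*(ii) Let $\hat\theta\xrightarrow{\mathbb P}\theta_0$, and suppose that $\hat\theta$ is a local minimizer of (1) with probability tending to one. Then*
$$\|\hat\theta-\theta_0\|=O_p(n^{-1/2}),\qquad \mathbb P(\hat{\mathcal A}=\mathcal A)\to1,\tag{6}$$
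*and*
$$(\mathbb H_{n,\mathcal{AA}}+\mathbf S_n)\sqrt n\Big\{(\hat\theta-\theta_0)_{\mathcal A}+(\mathbb H_{n,\mathcal{AA}}+\mathbf S_n)^{-1}\mathbf b_n\Big\}\xrightarrow{d}\mathcal N(0,\Sigma_{\mathcal{AA}}).\tag{7}$$

**Remark.** Part (ii) covers the $\sqrt n$-consistent local estimator of PY, and the rate is now a conclusion. Part (i) shows that such estimators exist. Estimators are understood to be measurable. A criterion that is measurable in the data and continuous on a compact subset of $\mathbb R^d$ has a measurable global minimizer (Jennrich, 1969, Lemma 2).

**Remark.** PY describe their limiting covariance as the one in the central limit theorem for the score. On the active coordinates, this is $\Sigma_{\mathcal{AA}}$, and Song *et al.* (2012) give the same form for the HSIC itself. The formula printed by PY is instead $\mathbb M=\mathbb E[\nabla_\theta\ell\,\nabla_\theta\ell^\top]$ at $\theta_0$, which omits the conditional expectation and the factor 16. The next section shows that (7) is false in general with $\mathbb M_{\mathcal{AA}}$ in place of $\Sigma_{\mathcal{AA}}$.

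## 5 Example

This section only justifies the correction and plays no part in the proof. Let $X^{(1)},X^{(2)},\xi$ be independent uniform signs, and let $Y=X^{(1)}+\sigma\xi$. Take $\Omega=[-2,2]^2$ and the linear kernels, which are bounded on these finite sample spaces. The HSIC is then the squared covariance, so
$$\mathbb L(\theta)=(1+\sigma^2)^2-2\theta_1+\theta_1^2+\theta_2^2.$$
Thus $\theta_0=(1,0)$, $\mathcal A=\{1\}$ and $\mathbb H=2I_2$. Writing $x_i=X_i^{(1)}$, we have at $\theta_0$
$$\partial_k\ell=-2B(K^{(k)},R),\qquad R_{ij}=\sigma(x_i\xi_j+\xi_ix_j)+\sigma^2\xi_i\xi_j.$$

We first compute $\Sigma_{11}$. In $B(K^{(1)},R)$, the monomials that depend on a single observation sum to $\frac\sigma2\sum_{i=1}^4x_i\xi_i$. Every other monomial is a product of centered factors from at least two distinct observations, so it has mean zero given $Z_1$. Hence $\tilde\ell_1(Z_1)=-\sigma x_1\xi_1$ and $\Sigma_{11}=16\sigma^2$.

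We next consider $\mathbb M$. As $\sigma\to\infty$, we have $\partial_k\ell=-2\sigma^2T_k+O(\sigma)$, where $T_k=B(K^{(k)},\xi\xi^\top)$. Given $\xi_1,\dots,\xi_4$, the variables $T_1$ and $T_2$ are i.i.d. and centered. Moreover $\kappa=\mathbb E\,T_1^2>0$, because $T_1=8/3$ when $x=\xi=(1,1,-1,-1)$. Therefore $\sigma^{-4}\mathbb M\to4\kappa I_2$.

For a large fixed $\sigma$, the matrix $\mathbb M$ is positive definite and $Y$ depends on $X$. All the assumptions of PY then hold, for instance with the Bridge penalty, but $\mathbb M_{11}>\Sigma_{11}$.

## 6 Conclusion

We derived the oracle property of SpHSIC regression from the first-order equation on the selected features. Its square bounds both the estimation error and the penalty slope at falsely selected features by $O_p(n^{-1/2})$. A nonzero coefficient and its slope cannot both be that small. Like the original theorem, the result concerns fixed $d$ and fixed $\theta_0$. The key inequality has no explicit dependence on the dimension, so it may also be useful when $d$ grows.

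## Appendix

### A Proof of Proposition 4.1

Let $h$ be a bounded symmetric real function of four observations, with mean $m$. Put
$$h_1(z)=\mathbb E\,h(z,Z_2,Z_3,Z_4)-m,\qquad \rho_I=h(Z_I)-m-\sum_{i\in I}h_1(Z_i).$$
Then $\mathbb E[\rho_I\mid Z_i]=0$ for every $i$. Since $\rho_I$ and $\rho_J$ are independent given $Z_{I\cap J}$, we get $\mathbb E[\rho_I\rho_J]=0$ whenever $|I\cap J|\le1$. The remaining pairs $(I,J)$ form a fraction at most $72/(n(n-1))$ of all pairs. The average of the bounded variables $\rho_I$ thus has second moment $O(n^{-2})$, so
$$\binom n4^{-1}\sum_Ih(Z_I)=m+\frac4n\sum_{i=1}^nh_1(Z_i)+O_p(n^{-1}).$$

Apply this to the entries of $\nabla_\theta\ell$ and $\nabla_\theta^2\ell$ at $\theta_0$, which are bounded by Assumption 1. Their means are $\nabla\mathbb L(\theta_0)$ and $\mathbb H$, and $\nabla\mathbb L(\theta_0)=0$ by Assumption 2. The central limit theorem and the law of large numbers for i.i.d. vectors give (3). ∎

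### B Proof of Lemma 4.2

The derivative $p_n'$ is odd, and it is nonnegative and nonincreasing on $(0,\infty)$. Hence $p_n\ge0$ and $tp_n'(t)\ge0$. For $t\ne0$, either $|t|\ge\tau_n$ or $|p_n'(t)|\ge p_n'(\tau_n)=\tau_n$. This proves (4).

For the Bridge, $\sqrt n\,\tau_n=(q\lambda_n/n^{q/2})^{1/(2-q)}\to\infty$. The pointwise limit and (5) follow from $p_n(t)=\mu_n|t|^q$ and $\mu_n=O(n^{-1/2})$.

For MCP and SCAD, $\sqrt n\,\tau_n$ is a fixed positive multiple of $\lambda_n/\sqrt n\to\infty$. Also $p_n(t)\le\mu_n|t|\to0$, and $\eta_n=0$ as soon as $b\mu_n<\delta$. ∎

### C Proof of Theorem 4.3

Write $u=\hat\theta-\theta_0$. By (3) and Assumption 3, there is a constant $c\in(0,1)$ such that the event $F_n$ that all eigenvalues of $\mathbb H_n$ lie in $[c,1/c]$ has probability tending to one.

**Part (i).** Compare the values of (1) at a global minimizer $\hat\theta$ and at $\theta_0$. By (2) and $p_n\ge0$, on $F_n$ we have
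$$\frac c2\|u\|^2\le\mathrm{diam}(\Omega)\,\|g_n\|+\sum_kp_n(\theta_{0,k}).$$
The right-hand side tends to zero in probability.

**Part (ii).** Fix $\delta>0$ such that $\Omega$ contains the ball of radius $2\delta$ around $\theta_0$, and $|\theta_{0,k}|\ge2\delta$ for all $k\in\mathcal A$. Let $E_n$ be the event that $F_n$ holds, $\|u\|\le\delta$, and $\hat\theta$ is a local minimizer. Then $\mathbb P(E_n)\to1$, and we work on $E_n$ with $n$ large.

For $k\in\mathcal A$, the segment from $\theta_{0,k}$ to $\hat\theta_k$ lies in $\{|t|\ge\delta\}$. In particular $\mathcal A\subset\hat{\mathcal A}$, so $u$ vanishes outside $\hat{\mathcal A}$. The criterion is differentiable in each nonzero coordinate of $\hat\theta$, so
$$g_{n,k}+(\mathbb H_nu)_k+p_n'(\hat\theta_k)=0,\qquad k\in\hat{\mathcal A}.\tag{8}$$

*Rate and support.* Let $G=\mathbb H_{n,\hat{\mathcal A}\hat{\mathcal A}}$, and identify $u$ with $u_{\hat{\mathcal A}}$. Then (8) reads
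$$Gu+v=-e,\qquad v_k=p_n'(\hat\theta_k)\mathbf 1_{k\notin\mathcal A},\qquad e_k=g_{n,k}+p_n'(\hat\theta_k)\mathbf 1_{k\in\mathcal A}.\tag{9}$$
By (3) and (5),
$$\|e\|\le r_n:=\|g_n\|+\sqrt d\,\eta_n=O_p(n^{-1/2}).$$
Since $u_k=\hat\theta_k$ for $k\notin\mathcal A$, Eq. (4) gives $u^\top v\ge0$. As $G$ is a principal submatrix of $\mathbb H_n$, the eigenvalues of $G$ and $G^{-1}$ lie in $[c,1/c]$. Squaring (9) in the inner product defined by $G^{-1}$ yields
$$c\big(\|u\|^2+\|v\|^2\big)\le u^\top Gu+2u^\top v+v^\top G^{-1}v=e^\top G^{-1}e\le r_n^2/c.\tag{10}$$
Hence $\|u\|=O_p(n^{-1/2})$. Moreover, any $k\in\hat{\mathcal A}\setminus\mathcal A$ has $u_k^2+v_k^2\ge\tau_n^2$ by (4). Since $\sqrt n\,\tau_n\to\infty$, Eq. (10) gives
$$\mathbb P(\hat{\mathcal A}\ne\mathcal A)\le\mathbb P(E_n^c)+\mathbb P(r_n\ge c\tau_n)\to0.$$
This proves (6).

*Limit law.* For $k\in\mathcal A$, the mean value theorem and (5) give
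$$|p_n'(\hat\theta_k)-p_n'(\theta_{0,k})-p_n''(\theta_{0,k})u_k|\le2\eta_n|u_k|=o_p(n^{-1/2}).$$
On $E_n\cap\{\hat{\mathcal A}=\mathcal A\}$, Eq. (8) therefore becomes
$$\sqrt n\big\{(\mathbb H_{n,\mathcal{AA}}+\mathbf S_n)u_{\mathcal A}+\mathbf b_n\big\}=-\sqrt n\,g_{n,\mathcal A}+o_p(1).$$
Since $\mathbf S_n\to0$, the matrix $\mathbb H_{n,\mathcal{AA}}+\mathbf S_n$ is invertible on $E_n$ for large $n$, so the left-hand side is the statistic in (7). The conclusion follows from (3) and Slutsky's lemma. ∎

### D Two variants

*The V-statistic loss.* PY also consider $\mathbb G_n(\theta)=n^{-2}\|CR(\theta)C\|_F^2$, where $R(\theta)$ is built from all $n$ observations and $C=I_n-n^{-1}\mathbf 1\mathbf 1^\top$. Expanding gives
$$\mathbb G_n(\theta)=n^{-4}\sum_{i,j,s,t=1}^n\ell(Z_i,Z_j,Z_s,Z_t;\theta).$$
Only a fraction $O(1/n)$ of the quadruples have a repeated index, so the coefficients of the quadratics $\mathbb G_n$ and $\mathbb L_n$ differ by $O(1/n)$. Thus (2) and (3) hold for $\mathbb G_n$, and so does Theorem 4.3.

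*Nonnegative coefficients.* Suppose that $\Omega\subset\mathbb R_+^d$ and that $\theta_0$ is interior only relative to $\mathbb R_+^d$. Then $\gamma=\nabla\mathbb L(\theta_0)$ satisfies $\gamma_{\mathcal A}=0$ and $\gamma\ge0$, and Appendix A gives (3) with $g_n-\gamma$ in place of $g_n$.

In part (i), we have $\gamma^\top u\ge0$, so the bound holds with $g_n-\gamma$. In part (ii), take the ball relative to $\mathbb R_+^d$. Eq. (8) still holds because positive coordinates can move in both directions. In (9), move $\gamma_k$ from $e_k$ to $v_k$, and use $g_n-\gamma$ in $r_n$. This changes $v_k$ only for $k\in\hat{\mathcal A}\setminus\mathcal A$, where $u_k>0$ and $v_k\ge0$, and it can only increase $v_k$. Both uses of (4) remain valid, so Theorem 4.3 holds in this case too.
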